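# The oracle cost of dynamic competitiveness in online 0/1 optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization over a set $S\subseteq\{0,1\}^n$ when changing solutions costs their $L_1$ distance and the benchmark is the best *sequence* of solutions. Costs are bounded and nonnegative on $S$, and $S$ is given by a linear optimization oracle. We show that the best competitive ratio attainable with $Q$ oracle calls over $t$ periods is $n^2/\log Q$, up to factors polylogarithmic in $t$, whenever $t\ge n^4$ and $\mathrm{poly}(t)\le Q\le 2^n$. We also give two ways around this barrier. With a solver for the multi-period problem, a perturbed leader is $(n+1)$-competitive, even for nonlinear costs. When cost vectors have nonnegative coordinates and solutions have at most $k$ ones, a polynomial-time oracle algorithm is $O(k\log n)$-competitive.

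## 1 Introduction

Kalai and Vempala [16] reduced online linear optimization to an oracle $M$ for the following offline problem:

> Given $c\in\mathbb R^n$, return a point $M(c)\in S$ minimizing $c\cdot x$.

Their algorithms compete with the best fixed solution. They close by asking whether, once movement is charged, one can compete with the best changing solution, and whether following a leader can do it. We answer both questions for combinatorial feasible sets:

> Given $x_0\in S\subseteq\{0,1\}^n$ and cost vectors $c_1,\dots,c_t$ arriving online, choose $x_1,\dots,x_t\in S$ to minimize $\text{cost}_t=\sum_j \big(c_j\cdot x_j+|x_j-x_{j-1}|_1\big)$.

We call the two terms *service* and *movement*, and write $\text{dyn-cost}_t$ for the least cost of any sequence in hindsight.

As in [16], we assume that $|c_j|_1\le1$, that $c_j\cdot x\ge0$ on $S$, and that the costs are fixed in advance. An instance specifies $M$, including how it breaks ties. An oracle algorithm knows only $n,t,x_0$ at the outset, and must output feasible points on every instance.

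We let the algorithm see $c_j$ before choosing $x_j$. An algorithm that must commit first can play one period late, which adds at most its movement to its cost. So the ratios under the two conventions differ by at most a factor of 2.

Two examples show the scope of the problem.

(1) **Matchings.** We must maintain a perfect matching under changing edge costs, paying for each edge added or removed. Each period is easy by itself, but the multi-period problem is NP-hard [13].

(2) **Bisection.** We must keep $n$ vertices split into equal halves, paying for each vertex moved and each requested pair that is separated. Here the costs are nonlinear in the $n$ variables; Section 1.2 allows this.

### 1.1 Follow the drifting leader

The obvious approach is to restart a static algorithm whenever every fixed solution has become expensive. Each restart may involve about $n$ changes of solution, each costing $n$, while the benchmark flips a single bit. This gives a ratio of about $n^2$.

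To do better, we guess how the benchmark moves without guessing where it is. Time is divided into phases. Fix an integer $1\le h\le n$. A *plan* for a phase beginning on period $s$ is a sequence $\delta_s,\dots,\delta_t\in\{-1,0,1\}^n$ with $\delta_s=0$ and total movement at most $h$.

For each plan, a deterministic *tracker* searches for a point $z$ such that the sequence $z+\delta_j$ is feasible and cheap. It offers a distribution on $S$, which changes only at moments called *events*. A tracker with too many events is dropped. Section 2.1 gives the details.

> **Follow the drifting leader, Drift($h$).** At the start of a phase, create a tracker for each plan $\delta$ and draw independent exponential variables $r_\delta$ of mean 1. On each period $j$:
> 1. Let the trackers prepare their distributions.
> 2. Follow the surviving tracker that minimizes its number of events minus $r_\delta$. Draw $x_j$ from its distribution if the phase has just begun, or if the previously followed tracker has had an event since the last draw. Otherwise, or if no tracker survives, stay put.
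> 3. Give $c_j$ to the trackers. If none survives, end the phase.

**Theorem 1.** *For $n\ge2$, Drift($h$) makes $(nt)^{O(h)}$ oracle calls, and*
$$E[\text{cost}_t]\le O\!\left(\frac{n^2\log(nt)}{h}\right)(\text{dyn-cost}_t+h).$$

Our main result is that this exponential price is necessary. Let $\rho(n,t,Q)$ be the infimum of those $\rho$ for which some randomized algorithm, making at most $Q$ calls in total, satisfies
$$E[\text{cost}_t]\le\rho\,(\text{dyn-cost}_t+n)$$
on every instance. Computation between calls is free.

**Theorem 2.** *There is a constant $C_0$ such that, for all large $n$, all $t\ge n^4$ and all $t^{C_0}\le Q\le2^n$,*
$$\Omega\!\left(\frac{n^2}{\log Q\,\log^3 n}\right)\le\rho(n,t,Q)\le O\!\left(\frac{n^2\log^2t}{\log Q}\right).$$
*The lower bound holds for every $Q\ge n$.*

In particular, a ratio of $n^{2-\epsilon}$ requires $\exp(\Omega(n^\epsilon/\log^3n))$ calls. Against a fixed benchmark, by contrast, [16] needs less than one call per period on average.

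### 1.2 Follow the dynamic leader

The quadratic ratio is caused by the oracle. If we can solve the multi-period problem, the cube perturbation of [16] gives a linear ratio.

In this subsection only, allow arbitrary functions $c_j:S\to[0,\infty)$ and any movement cost $d(x,y)=\sum_iw_i|x^i-y^i|$ with $w_i>0$. For $x\in\{0,1\}^n$, define the *work function*
$$W_0(x)=d(x_0,x),\qquad W_j(x)=\min_{y\in S}\big(W_{j-1}(y)+c_j(y)+d(y,x)\big).$$

> **Follow the dynamic leader, FDL.**
> 1. Choose each $r^i$ independently and uniformly from $(-w_i,w_i)$.
> 2. On period $j$, use the $x_j\in S$ that minimizes $W_{j-1}(x)+c_j(x)+r\cdot x$.

**Theorem 3.** *The expected service cost of FDL is at most $\text{dyn-cost}_t$, and so is its expected movement cost in each coordinate. Hence*
$$E[\text{cost}_t]\le(n+1)\,\text{dyn-cost}_t.$$

The general bound for metrical task systems [7] gives $O(n^2)$ on the cube. Theorem 3 also gives an $O(n)$-competitive algorithm for online bisection, with no bound on running time. The best previous ratio we know is $\tilde O(n^{23/12})$ [3].

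### 1.3 Nonnegative cost vectors

The costs in our lower bound are nonnegative on $S$, but they have negative coordinates. Without those, the one-period oracle is enough, and it may even be approximate.

**Theorem 4.** *Suppose that every $c_j$ has nonnegative coordinates, that every $x\in S$ has at most $k$ ones, and that $k,\alpha\ge1$ are known. Given an $\alpha$-approximation algorithm for nonnegative objectives over $S$, there is an online algorithm that uses $\mathrm{poly}(n,\alpha)$ expected calls and arithmetic operations per period and satisfies*
$$E[\text{cost}_t]\le112\,\alpha\sum_j\Big(c_j\cdot z_j+2k\ln(16\alpha n)\,|z_j-z_{j-1}|_1\Big)+14k$$
*for every sequence $z_1,\dots,z_t\in S$, where $z_0=x_0$.*

For perfect matchings with $k$ edges, this is an $O(k\log k)$-competitive polynomial-time algorithm. Approximating that problem within $k^{1-\epsilon}$ is NP-hard even offline [13].

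Lemma 5 gives a lower bound of $\Omega(k\log(n/k))$ with unlimited computation. So Theorem 3 is optimal up to a constant factor. So is Theorem 4 when $\alpha$ is constant and $k\le n^{1-\Omega(1)}$.

## 2 Analysis

### 2.1 Geometric lemmas

We first use the oracle either to round a point or to separate it from $S$ with a margin. The method is Gilbert's [11]. Write $v_+$ for the coordinatewise positive part of $v$.

**Lemma 1.** *Let $0<\epsilon\le1$. With $O(n^2/\epsilon^4)$ calls we can find either a distribution on $S$ with mean $p$, or a Euclidean unit vector $u$, as follows.*

*(a) Given $M$ and $y\in[-2,3]^n$, either $|p-y|_2\le\epsilon$, or $u\cdot z\ge u\cdot y+\epsilon/2$ for all $z\in S$.*

*(b) Given an $\alpha$-approximation algorithm and $y\ge0$, either $|(p-y)_+|_2\le\epsilon$, or $u\ge0$ and $\alpha\,u\cdot z\ge u\cdot y+\epsilon/2$ for all $z\in S$.*

*Proof.* Start at $p=x_0$. Let $q=p-y$ in case (a) and $q=(p-y)_+$ in case (b). In both cases $q\cdot(p-y)=|q|_2^2$.

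Stop if $|q|_2\le\epsilon$. Otherwise let $x$ be the oracle's answer to $q$. If $q\cdot(x-y)\ge|q|_2^2/2$, return $u=q/|q|_2$.

In the remaining case $q\cdot(x-p)<-\epsilon^2/2$. Replace $p$ by $p+\eta(x-p)$, where $\eta=\epsilon^2/(2n)$. The new squared residual is at most
$$|q+\eta(x-p)|_2^2\le|q|_2^2-\eta\epsilon^2+\eta^2n=|q|_2^2-\frac{\epsilon^4}{4n}.$$
Initially $|q|_2^2\le9n$, so the process stops after $O(n^2/\epsilon^4)$ steps. □

We can now define the tracker for a plan $\delta$. It uses the center of gravity method. Set $\epsilon=1/t$ and $L=h+\lceil3n\ln(3nt)\rceil$.

The tracker maintains a convex body $K$, initially $[-1,2]^n$, with centroid $g$. It also maintains the sum $C$ of the cost vectors received since its last event, or since the phase began. It is dropped at its $(L+1)$st event. There are three kinds of events.

1. At the beginning of period $j$, the plan changes: $\delta_j\ne\delta_{j-1}$.
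2. Whenever it needs a new distribution (initially, or after an event), the tracker applies Lemma 1(a) to $y=g+\delta_j$. If it receives $u$, it intersects $K$ with $\{v:u\cdot(v-g)\ge0\}$. This is an event, and it tries again. Otherwise it offers the distribution it received, whose mean we call $p$.
3. At the end of a period, $C\cdot p>h+2$. The tracker intersects $K$ with $\{v:C\cdot(v-g)\le0\}$.

**Lemma 2.** *If every tracker is dropped during a phase, then every feasible sequence has cost more than $h$ during that phase.*

*Proof.* Suppose $z_s,z_{s+1},\dots$ is feasible and costs at most $h$ during the phase. Consider the plan $\delta_j=z_j-z_s$, held constant after the phase. We claim that its body $K$ always contains every $v$ with $|v-z_s|_2\le\epsilon/2$.

For an event of the second kind,
$$u\cdot(v-g)=u\cdot(z_j-y)+u\cdot(v-z_s)\ge0.$$
For an event of the third kind, the plan has been constant over the periods summed in $C$, and $|C|_2\le t$. Therefore
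$$C\cdot(v+\delta_j)\le h+\tfrac12,\qquad C\cdot(g+\delta_j)\ge C\cdot p-1>h+1.$$
This proves the claim.

Thus $K$ always contains a cube of side $\epsilon/\sqrt n$. By Grünbaum's theorem [12], a halfspace bounded by a hyperplane through the centroid retains at most a $1-1/e$ fraction of the volume. So there are at most $3n\ln(3t\sqrt n)$ cuts. There are at most $h$ events of the first kind. Hence this tracker is never dropped. □

### 2.2 Perturbation lemmas

List the events of a phase in a fixed chronological order. This list does not depend on the variables $r_\delta$. Call an event *leading* if it strikes the tracker that is the leader just before it.

**Lemma 3.** *With $N$ trackers, the expected number of leading events in a phase is $O(L+\log N)$.*

*Proof.* Let $\Phi$ be the minimum, over surviving trackers, of the number of events minus $r_\delta$. It never decreases. It starts at $-\max_\delta r_\delta$, and it is at most $L$ while any tracker survives.

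Consider an event at tracker $\delta$, other than the one that drops the last tracker. Condition on the other exponential variables and on $\delta$ being the leader. By memorylessness, its lead over the other survivors stochastically dominates an exponential variable of mean 1. The event increases $\Phi$ by at least the minimum of this lead and 1, which has expectation at least $1-1/e$.

Summing over events and using $E[\max_\delta r_\delta]\le1+\ln N$, the expected number of leading events is at most
$$1+\frac{L+1+\ln N}{1-1/e}.\qquad □$$

For FDL, we extend the threshold argument of the isolation lemma [18] over time. The key fact is that $W_j(x)\ge W_{j-1}(x)$. This holds because $c_j\ge0$ and $W_{j-1}$ is 1-Lipschitz in $d$.

**Lemma 4.** *Almost surely, $x_j$ is the unique minimizer of $W_j(x)+r\cdot x$ over the whole cube. For each $i$,*
$$w_i\sum_j\Pr[x_j^i\ne x_{j-1}^i]\le\text{dyn-cost}_t.$$

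*Proof.* We have $d(y,x)+r\cdot(x-y)\ge0$, with equality only when $x=y$. So $W_j(x)+r\cdot x$ has the same minimum and the same minimizers as the function used by FDL. Ties have probability zero. The same inequality shows that $x_0$ is the minimizer for $j=0$.

Fix $i$ and condition on the other coordinates of $r$. For $a\in\{0,1\}$, put
$$m_j^a=\min_{x:\,x^i=a}\Big(W_j(x)+\sum_{l\ne i}r^l(x^l-x_0^l)\Big).$$
Then $x_j^i=1$ exactly when $r^i<m_j^0-m_j^1$. Both $m_j^0$ and $m_j^1$ are nondecreasing in $j$, so the threshold moves a total distance of at most
$$(m_t^0+m_t^1)-(m_0^0+m_0^1).$$
Since $r^i$ has density $1/(2w_i)$, the conditional expected movement cost in coordinate $i$ is at most half of this quantity.

Now $m_0^0+m_0^1=w_i$. Let $z$ be the last point of an optimal sequence. Testing the two minima at $z$ and at $z$ with coordinate $i$ flipped gives
$$m_t^0+m_t^1\le2\,\text{dyn-cost}_t+w_i+2\sum_{l\ne i}r^l(z^l-x_0^l).$$
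The last sum has expectation zero. □

### 2.3 Performance guarantees

*Proof (of Theorem 1).* There are $N\le(2nt+1)^h$ plans. In each phase, each tracker uses Lemma 1 at most $L+1$ times, and there are at most $t$ phases. This gives $(nt)^{O(h)}$ calls.

Apart from the first draw of a phase, each draw can be charged to a distinct leading event. A draw incurs movement at most $n$. It is held for some of the periods between two consecutive events of its tracker. By the third rule for events, and since $0\le c_j\cdot p\le1$, its expected service cost is at most $h+3$. A period with no surviving tracker costs at most 1 and ends the phase.

By Lemma 3, the expected cost of a phase is therefore
$$O\big((n+h)(L+\log N)\big)=O(n^2\log(nt)).$$
The phase boundaries are deterministic, and Lemma 2 shows that there are at most $1+\text{dyn-cost}_t/h$ phases. □

For the upper bound in Theorem 2, take $h=\Theta(\log Q/\log t)$, small enough to meet the budget. The assumed range of $Q$ allows $1\le h\le n$.

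*Proof (of Theorem 3).* Let $\Phi_j=\min_x\big(W_j(x)+r\cdot(x-x_0)\big)$. By the proof of Lemma 4,
$$\Phi_j=W_{j-1}(x_j)+c_j(x_j)+r\cdot(x_j-x_0)\ge\Phi_{j-1}+c_j(x_j).$$
Also $\Phi_0=0$, and testing at the last point of an optimal sequence gives $E[\Phi_t]\le\text{dyn-cost}_t$. This bounds the service cost. Lemma 4 bounds the movement. □

## 3 Lower bounds

We use standard facts about codes from [17]. In both constructions, the horizon is filled out with zero cost vectors and unused coordinates are fixed at zero.

### 3.1 Unlimited calls

**Lemma 5.** *For $1\le k\le n/2$ and $t\ge n^4$, there is a set $S$ whose points have $k$ ones such that, even with full knowledge of $S$, a guarantee $E[\text{cost}_t]\le\rho(\text{dyn-cost}_t+n)$ requires $\rho=\Omega(k\log(n/k))$. The cost vectors have nonnegative coordinates.*

*Proof.* The Gilbert–Varshamov bound gives a binary linear code of length $k$, dimension at least $k/2$ and distance at least $k/10$. Let $a=\lfloor\log_2(n/k)\rfloor$.

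View an $a$-tuple of codewords as $k$ symbols from $\{0,1\}^a$, and encode each symbol by a unit vector of length $2^a$. These encodings form $S$. Distinct points of $S$ are at distance at least $k/5$.

In each of $n$ phases, choose a uniformly random point of $S$. It has at least $ak/2$ information bits, which are independent and uniform. Take them one at a time. For $nk$ periods, charge $1/n$ on each coordinate that assigns the corresponding symbol a value inconsistent with the current bit.

With probability $1/2$, the point held just before these periods is inconsistent. The algorithm then pays at least $k/5$, whether it moves or stays.

Its expected total cost is thus at least $nak^2/20$, while $\text{dyn-cost}_t+n\le3kn$. The construction uses at most $n^4$ periods. □

Repeating more phases shows that a larger additive constant does not help over unbounded horizons.

### 3.2 Hidden solutions

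We now hide a slowly moving sequence of solutions among *decoys*. The decoys are expensive to track. Yet any given query is likely to find a decoy at least as good as every hidden solution.

Let $m$ be a large multiple of 20, and let $b=\lceil\log_2m\rceil\ge20$. Choose $m=\Theta(n/\log n)$ with $m(3b+1)\le n$. A point consists of a *head* and a *tail*.

**Heads.** A head has $m$ blocks $(B,U,V)$, where $B$ is a bit and $U,V$ are $b$-bit integers written in binary. The *slack* of a block is the linear function
$$2^bB+U-V.$$
A head is *legal* if all its slacks are nonnegative. Its *pattern* is the set of blocks with positive slack. A block has zero slack exactly when it has the form $(0,U,U)$.

**Tails.** A tail consists of $m$ symbols of $\mathbb F_{2^b}$, each written as $b$ bits. Take nested Reed–Solomon codes of length $m$ and dimensions $9m/10$ and $19m/20$. The smaller code has $2^{bm/20}\ge2^m$ cosets in the larger, so we can assign a different coset to each pattern. Two properties will be needed.

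- Within any coset, the values of any $9m/10$ symbols can be prescribed arbitrarily.
- Words in different cosets differ in more than $m/20$ symbols.

**Decoys.** A decoy is a legal head whose pattern has at least $m/20$ blocks, together with any tail in the coset of that pattern. Let $S_0$ be the set of decoys. Fix an oracle $M_0$ for $S_0$ and a starting point $x_0\in S_0$.

**Costs.** There are $n$ phases, each consisting of $m/2$ independent, uniformly random *requests* for blocks. A request for block $i$ lasts $3\cdot2^bm/20$ periods. Throughout it, the cost is the slack of block $i$ divided by $3\cdot2^b$.

These cost vectors have $L_1$ norm at most 1 and are nonnegative on all legal heads. There are at most $n^4$ periods in total.

**Lemma 6.** *On $S_0$, every online algorithm has expected cost at least $nm^2/800$.*

*Proof.* With probability at least $1/20$, the requested block belongs to the pattern held just before the request. If the algorithm then changes its pattern during the request, it moves at least $m/20$ in the tail. Otherwise the slack is at least 1 throughout, and it pays at least $m/20$ in service. There are $nm/2$ requests. □

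**Hidden points.** Fix an integer $1\le h\le m/20$. Choose a uniformly random tail and independent uniform $b$-bit keys $U_1^*,\dots,U_m^*$. These are shared by all phases.

For each phase $\ell$, choose a uniformly random set $J_\ell$ of $h$ blocks among those not requested in that phase. The hidden point $z_\ell$ has the shared tail. Its block $i$ is

- $(0,U_i^*,U_i^*)$ if $i\notin J_\ell$;
- $(1,U,V)$, with fresh uniform $U,V$, if $i\in J_\ell$.

Let $S=S_0\cup\{z_1,\dots,z_n\}$. The oracle for $S$ returns $M_0(q)$ unless a hidden point is strictly better, in which case it returns a best hidden point.

The head of $z_\ell$ is legal, and $z_\ell$ has zero service cost in phase $\ell$. Consecutive hidden points differ in at most $2h$ blocks. Hence, on $S$,
$$\text{dyn-cost}_t\le n+2nh(2b+1).\tag{1}$$

**Lemma 7.** *Fix the requests, a phase $\ell$, and any $q\in\mathbb R^n$. Then*
$$\Pr\big[q\cdot z_\ell<q\cdot M_0(q)\big]\le3e^{-h/5}.$$

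*Proof.* We modify $z_\ell$ into a decoy without increasing its $q$-value.

For a group of bits, its *weight* is the $L_1$ norm of $q$ on those bits. Its *central value* is its $q$-value when every bit is replaced by $1/2$. Call a setting of the group *high* if its value is at least the central value. We use two simple facts.

- A random setting whose distribution is invariant under complementing all the bits is high with probability at least $1/2$.
- Replacing a high setting by the best setting saves at least half the weight.

*The head.* Consider the groups $(U,V)$ of the $m$ blocks. Call the $m/4$ groups of least weight *light*, and let $\theta$ be their largest weight.

First, except with probability $(4/5)^h$, some block of $J_\ell$ is both high and not light. To see this, draw $J_\ell$ one block at a time. There are at least $m/2$ unrequested blocks. At most $m/4+h\le3m/10$ of them are light or already drawn. So each draw succeeds with conditional probability at least $(2/5)(1/2)=1/5$.

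This block has $B=1$, so every setting of its group is legal. Replacing the group by its best setting saves at least $\theta/2$.

Second, there are at least $m/5$ light blocks outside $J_\ell$. Their groups $(U_i^*,U_i^*)$ are independently high, each with probability at least $1/2$. By Hoeffding's inequality, at least $m/20$ are high, except with probability $e^{-m/40}$.

We give $m/20$ of these blocks slack 1. If $V$ is uniform on $\{0,\dots,2^b-2\}$, every bit of $(V+1,V)$ has mean within $2^{-b}$ of $1/2$. So, in a light block, some setting $(V+1,V)$ exceeds the central value by at most $2^{-b}\theta$. Using these settings costs at most
$$(m/20)\,2^{-b}\theta\le\theta/2$$
in total.

The new head is legal, its pattern has at least $m/20$ blocks, and its value is no larger than before.

*The tail.* Let $\theta'$ be the largest weight among the $m/10$ symbols of least weight. In the coset of the new pattern, choose a tail that gives each of the other $9m/10$ symbols its best setting.

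The $m/10$ uncontrolled symbols cost at most $\theta'm/10$ more than before. By Hoeffding's inequality, at least $m/5$ of the controlled symbols were high, except with probability $e^{-m/8}$. They save at least $\theta'm/10$, and the remaining controlled symbols lose nothing.

We have obtained a decoy that is no worse than $z_\ell$. Since $h\le m/20$, the failure probability is at most
$$(4/5)^h+e^{-m/40}+e^{-m/8}\le3e^{-h/5}.\qquad □$$

*Proof (of the lower bound in Theorem 2).* Let $Q\ge n$ and $h=\lceil5\ln(6nQ)\rceil=O(\log Q)$.

If $h>m/20$, then $\log Q=\Omega(n/\log n)$. The claimed bound is then $O(n)$, and it follows from Lemma 5 with $k=\lfloor n/2\rfloor$. So assume $h\le m/20$.

Fix the requests and the algorithm's random choices, and run it on $S_0$. This determines at most $Q$ queries, without reference to the hidden points. By Lemma 7 and a union bound, the oracle for $S$ agrees with $M_0$ on all of them with probability at least
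$$1-3nQe^{-h/5}\ge\tfrac12.$$
In that case, by induction on the calls, the runs on $S$ and $S_0$ are identical and have the same cost.

Averaging over the requests and the random choices, Lemma 6 shows that the expected cost on $S$ is at least $nm^2/1600$. Some fixed instance therefore has at least this expected cost, and it satisfies (1). Thus
$$\rho(n,t,Q)\ge\frac{m^2}{1600\,(2+2h(2b+1))}=\Omega\!\left(\frac{n^2}{\log Q\,\log^3n}\right).\qquad □$$

## 4 Approximation algorithms

We now prove Theorem 4. When cost vectors are nonnegative, it is enough to keep an upper estimate for each coordinate of the solution, so no enumeration of plans is needed.

Let $\gamma=1/(16\alpha n)$. We maintain $v\in[\gamma,1]^n$. Initially $v^i=1$ where $x_0^i=1$, and $v^i=\gamma$ elsewhere. The algorithm runs in phases.

> **Follow the sampled leader.** In each phase:
> 1. Apply Lemma 1(b) with $y=\alpha v$ and $\epsilon=1/(4\sqrt n)$. While it returns a vector $u$, set $v^i:=\min(1,v^ie^{\eta u^i})$, where $\eta=\epsilon/(4\alpha)$, and try again. Let $\nu$ be the distribution finally returned.
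> 2. Draw a list of independent samples from $\nu$, extending it as needed.
> 3. On each period, let $C$ be the sum of the cost vectors of the phase so far, and let $\bar C^i=\min(C^i,k)$.
>    (a) If $\alpha\,v\cdot\bar C<k/4$, play the first sample $x$ with $C\cdot x<k$.
>    (b) Otherwise stay put, set $v^i:=\max\big(\gamma,\,v^i(1-\bar C^i/(2k))\big)$, and end the phase.

**Lemma 8.** *The expected cost of a phase is at most $7k$.*

*Proof.* The mean $p$ of $\nu$ satisfies $|(p-\alpha v)_+|_1\le1/4$. So in case (a),
$$p\cdot\bar C\le\alpha\,v\cdot\bar C+k/4<k/2.$$
By Markov's inequality, a sample has $\bar C\cdot x<k$ with probability at least $1/2$. Such a sample uses no truncated coordinate, so $C\cdot x<k$ as well.

The phase boundaries do not depend on the samples, and $C$ only increases. Applying the last observation to the final period of type (a), the expected number of samples played is at most 2. Each costs less than $k$ in service and at most $2k$ in movement. A period of type (b) costs at most 1. □

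*Proof (of Theorem 4).* For the benchmark's current solution $z$, consider the relative entropy
$$\Psi=\sum_i\big(z^i\ln(1/v^i)+v^i-z^i\big).$$
It is nonnegative, and it is initially at most $n\gamma=1/(16\alpha)$. Flipping a coordinate of $z$ increases it by at most $\ln(1/\gamma)$.

In an update of step 1, we have $u\cdot z\ge u\cdot v+2\eta$. Before clipping, the change in $\Psi$ is therefore
$$-\eta\,u\cdot z+\sum_iv^i(e^{\eta u^i}-1)\le-\eta\,u\cdot z+\eta\,u\cdot v+\eta^2\le-\eta^2.$$
Clipping at 1 does not increase $\Psi$. Since $\Psi\le n(1+\ln(1/\gamma))$, step 1 stops after $\mathrm{poly}(n,\alpha)$ updates. This gives the running time.

In step 3(b), the sum $\sum_iv^i$ decreases by at least
$$\frac{v\cdot\bar C}{2k}-n\gamma\ge\frac1{16\alpha}.$$
The logarithmic terms increase by at most $z\cdot\bar C/k$. A coordinate that the benchmark kept at 1 throughout the phase contributes at most its service cost divided by $k$. A coordinate that it flipped contributes at most 1.

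Let $A$ and $F$ be the benchmark's total service and movement. If $P$ phases are completed, summing the changes in $\Psi$ gives
$$\frac{P}{16\alpha}\le\frac1{16\alpha}+\frac Ak+\big(1+\ln(1/\gamma)\big)F.$$
Lemma 8 bounds the expected cost by $7k(P+1)$, which proves the theorem. □

## 5 Conclusions and Related Work

For 0/1 linear optimization, dynamic competitiveness is possible, and perturbing the leader achieves it with a ratio linear in the dimension. Reducing it to the one-period problem has a price that the static reduction of [16] does not have. In the range of Theorem 2, that price is a ratio of $n^2/\log Q$, up to logarithmic factors.

Our problem is a metrical task system [5], a setting connected to expert algorithms by Blum and Burch [4]. On $N$ states, the worst-case randomized ratio is $\Theta(\log^2N)$ [6, 7]. Its $O(n^2)$ consequence for bisection is discussed in [2].

When both the feasible set and the costs are convex, Argue, Gupta, Tang and Guruganesh [1] and Sellke [19] obtained ratios linear in the dimension, and Christianson [10] proved a matching lower bound. Sellke's functional Steiner point is an average of minimizers of linearly perturbed work functions, and it is the closest precursor of FDL. Lemma 4 shows that on the cube a single sample suffices, so convexity is not needed.

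Theorem 4 combines known ingredients: multiplicative weights bounded away from zero, as in tracking [15] and competitive regularization [8], and the construction of dominated distributions from approximation algorithms [9]. Gupta, Talwar and Wieder [13] introduced the multi-period matroid and matching problems, and obtained polylogarithmic ratios for matroids.

Hazan and Koren [14] and Wu [20] prove limitations of optimization oracles against a fixed benchmark, for regret and for mistake bounds respectively. Theorem 2 concerns a moving benchmark. Its hard instances depend on the fact that the benchmark can carry a secret forever while moving very little.

Several questions remain. The two bounds in Theorem 2 differ by logarithmic factors, and the upper bound depends on the horizon. Theorem 1 counts oracle calls only; we have not bounded the time spent computing centroids. Finally, the sets in Section 3.2 are built for the purpose. It would be interesting to know whether a natural polynomial-time solvable problem has the same quadratic barrier under a complexity assumption.
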